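# The worst case of active set strategies for the Lasso, as a function of the coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The active set algorithm of Roth and Fischer, as generalized by Kowalski, Weiss, Gramfort and Anthoine, solves the Lasso by keeping the current support, adding violating coordinates that include a most violating one, and solving again. With exact inner solves it stops within $2^N$ iterations. We determine how far this bound can be improved when the $N$ columns are normalized and have coherence at most $\mu$.

For fixed $\omega>0$ and $N^{\omega-1}\le\mu\le N^{-1/2}$, the worst-case number of iterations is $(2/(\mu^2N))^{\Theta(\mu^2N^2)}$. The upper bound holds for every such way of choosing the added coordinates, and a single instance gives the lower bound for all of them. The worst case is polynomial if and only if $\mu=O(1/N)$, and it is already $2^{\Theta(N)}$ at $\mu=N^{-1/2}$.

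The hard dictionaries are square and badly conditioned. The lower bounds persist, for identifying the optimal support, when each subproblem is solved by sufficiently many ISTA iterations.

## 1 Introduction

Sparse representations are commonly computed by solving the Lasso problem [1, 2]

$$\min_{x\in\mathbb R^N}\ \mathcal F(x)=\frac12\|y-\Phi x\|_2^2+\lambda\|x\|_1 .\tag{1}$$

Active set algorithms replace (1) by a sequence of problems on fewer columns. Roth and Fischer [3] add one column at a time. Kowalski, Weiss, Gramfort and Anthoine [4] proved that this takes fewer than $2^N$ iterations. They also introduced AS-ISTA, which may add any number of violating columns and solves the subproblems by iterative thresholding. They asked for a theory of how its parameters affect its speed, and suggested basing it on the degree of correlation of $\Phi$.

The standard measure of correlation is the coherence $\mu$. Greedy and homotopy methods recover a noiseless signal with fewer than $(1+1/\mu)/2$ nonzero coefficients in one step per coefficient [5, 6]. For arbitrary data, Fujishige, Kitahara and Végh [7] bound the number of steps of related active set methods by a polynomial in the dimension and a circuit imbalance measure.

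On the negative side, exponential examples are known for the Lasso path [8] and for Wolfe's method [9]. The closest result is that of Disser and Mosis [10], who obtain exponential lower bounds for the greedy rule in Wolfe's method and for the Lawson–Hanson algorithm. These lower bounds concern methods that insert one variable at a time, and they do not control the coherence.

### 1.1 Contributions and organization of the paper

We give upper and lower bounds on the number of outer iterations with exact inner solves. They match, up to a constant in the exponent, for $N^{\omega-1}\le\mu\le N^{-1/2}$ and any fixed $\omega>0$. The lower bound covers every update that keeps the support and adds violators including a most violating one. In particular it covers the "minimum", "full" and "$K$ most violating" strategies of [4], with $K$ chosen adaptively.

Section 2 states the main theorem and proves the upper bound, which depends on the number of small eigenvalues of the Gram matrix. Its proof is a proximity argument in the tradition of Tardos [11] and of [7].

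Section 3 constructs the hard instances. It borrows three ideas:

- counters built from polygons, from Amenta and Ziegler [12];
- blocking a profitable move by making its parts attractive at different times, from Friedmann [13];
- incoherent vectors built from polynomials over a finite field, from DeVore [14].

### 1.2 Notations

The columns $\varphi_1,\dots,\varphi_N$ of $\Phi$ have unit norm, and $\lambda>0$. The convention $\|\Phi\|=1$ of [4] is obtained by rescaling $\Phi$ and $\lambda$ by a common factor, which does not affect the active sets. We use the following terms:

- The *coherence* of $\Phi$ is $\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$.
- The *violation* of coordinate $i$ at $x$ is $|\langle\varphi_i,y-\Phi x\rangle|-\lambda$. If it is positive, $i$ is a *violator*.
- $\Phi_{\mathcal A}$ and $x_{\mathcal A}$ are the restrictions to a set $\mathcal A$ of indices.
- $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector.

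## 2 The number of outer iterations

### 2.1 The algorithm and the main theorem

**Algorithm 1: active set algorithm with exact inner solves.**

1. Set $x^{(0)}=0$ and $t=0$.
2. If $x^{(t)}$ has no violator, stop. Otherwise choose any set $a^{(t)}$ of violators containing one of largest violation, and set $\mathcal A^{(t)}=\operatorname{supp}(x^{(t)})\cup a^{(t)}$.
3. Let $x^{(t+1)}$ minimize $\mathcal F$ among vectors supported in $\mathcal A^{(t)}$.
4. Increase $t$ by one and return to 2.

A *run* is an execution with any such choices. Roth and Fischer's algorithm is the case $|a^{(t)}|=1$. AS-ISTA replaces step 3 by $J^{(t)}$ iterations of ISTA. Put

$$E(N,\mu)=\Big(\frac{2}{\mu^2N}\Big)^{\mu^2N^2}.$$

**Theorem 1.**

*(i) Let $0<\mu\le N^{-1/2}$. If $\Phi$ has coherence at most $\mu$, every run of Algorithm 1 has at most $72N^8E(N,\mu)^4$ iterations.*

*(ii) For each $\omega\in(0,1/2]$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and $N^{\omega-1}\le\mu\le N^{-1/2}$, there is an instance of (1) with coherence at most $\mu$ on which every run has at least $E(N,\mu)^c$ iterations.*

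*(iii) For each integer $d\ge1$ and all large $N$, there is an instance with coherence at most $(8d+5)/N$ on which every run has at least $\lfloor N/(12d)\rfloor^d$ iterations.*

*In (ii) and (iii), $\Phi$ is square and invertible.*

By (i) and (iii), the worst case under a coherence bound $\mu_N$ is polynomial in $N$ exactly when $N\mu_N$ is bounded. By (ii), the bound $2^N$ of [4] cannot be improved to $2^{o(N)}$, even for coherence $N^{-1/2}$ and the best choice of the sets $a^{(t)}$.

### 2.2 The upper bound

We first show that deleting a few columns makes the inactive part of the problem well conditioned.

**Lemma 1.** *Let $W$ be a set of $k$ indices such that $\Phi_W^*\Phi_W$ has at most $r$ eigenvalues below $\theta>0$, and put $\nu=\theta/(4k^2)$. For each $S\subseteq W$ there is $I\subseteq W\setminus S$ with $|I|\le r$ such that*

$$\|\Phi x\|^2\ge\nu\,\|x_{W\setminus S}\|^2\quad\text{for all }x\text{ supported in }W\setminus I.\tag{2}$$

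*Proof.* Project the columns indexed by $W\setminus S$ orthogonally to the range of $\Phi_S$, and let $\Gamma$ be their Gram matrix. Each $\xi\in\mathbb R^{W\setminus S}$ extends, linearly in $\xi$, to a vector $x$ on $W$ with $\|\Phi x\|^2=\xi^*\Gamma\xi$ and $\|x\|\ge\|\xi\|$. By the min-max principle, the eigenvectors of $\Gamma$ with eigenvalue below $\theta$ span a space $U$ of dimension at most $r$.

In a basis matrix of $U$, choose a set $I$ of $\dim U$ rows with largest absolute determinant. Change the basis so that these rows form the identity. By Cramer's rule all entries then lie in $[-1,1]$, so $\|u\|\le k\|u_I\|$ for $u\in U$.

If $\xi_I=0$ and $u$ is the projection of $\xi$ on $U$, then $\|u_I\|\le\|\xi-u\|$. Hence $\|\xi\|\le2k\|\xi-u\|$. For $\xi=x_{W\setminus S}$ we obtain $\|\Phi x\|^2\ge\xi^*\Gamma\xi\ge\theta\|\xi-u\|^2\ge\nu\|\xi\|^2$. ∎

**Theorem 2.** *Let $W$ be the union of the active sets of a run of Algorithm 1, and let $k=|W|$. If $\Phi_W^*\Phi_W$ has at most $r$ eigenvalues below $\theta\in(0,1]$, the number of iterations is at most*

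$$18\,k^8\,\theta^{-2}\sum_{j\le r}\binom kj .$$

*Proof.* For $I\subseteq W$, let $V(I)$ be the minimum of $\mathcal F$ over vectors supported in $W\setminus I$, and let $x^I$ attain it.

Consider a nonterminal iterate $x^{(t)}$, with support $S$ and largest violation $g>0$. It minimizes $\mathcal F$ among vectors supported in $S$. Minimizing along a most violating coordinate shows that

$$\mathcal F(x^{(t)})-\mathcal F(x^{(t+1)})\ge g^2/2 .$$

Take $I$ from Lemma 1, and put $\Delta_t=\mathcal F(x^{(t)})-V(I)\ge0$. Let $\xi$ be $x^I$ with its coordinates in $S$ set to zero.

We first bound the progress of the iteration. Expand $\mathcal F$ around $x^{(t)}$, using the optimality conditions on $S$ and (2). This gives

$$\Delta_t\le g\|\xi\|_1-\frac\nu2\|\xi\|^2\le\frac{kg^2}{2\nu},$$

and therefore

$$\mathcal F(x^{(t)})-\mathcal F(x^{(t+1)})\ge\nu\Delta_t/k.\tag{3}$$

We next compare $\Delta_t$ with a difference of two values of $V$. The vector $x^I-\xi$ is supported in $S$. By the optimality conditions at $x^I$,

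$$\Delta_t\le\mathcal F(x^I-\xi)-\mathcal F(x^I)=\tfrac12\|\Phi\xi\|^2\le\tfrac12k^2\|\xi\|_\infty^2 .$$

If $\Delta_t>0$, there is thus an index $i\in W\setminus(S\cup I)$ with $\xi_i^2\ge2\Delta_t/k^2$. Put $D=V(I\cup\{i\})-V(I)$.

Every $x$ supported in $W\setminus I$ satisfies $\mathcal F(x)-V(I)\ge\frac12\|\Phi(x-x^I)\|^2$. So (2) gives $D\ge\nu\xi_i^2/2$. Also $D\le\Delta_t$, because $x^{(t)}$ vanishes on $I\cup\{i\}$. Hence

$$0<D\le\Delta_t\le k^2D/\nu .\tag{4}$$

The number $D$ depends only on the pair $(I,i)$. At each iteration assigned to this pair, (4) places $\mathcal F(x^{(t)})$ in a fixed interval of length at most $k^2D/\nu$, and (3) decreases it by at least $\nu D/k$. There are therefore at most $1+k^3/\nu^2$ such iterations.

For each $I$, at most one iteration has $\Delta_t=0$. So each $I$ accounts for at most $1+k+k^4/\nu^2\le18k^8/\theta^2$ iterations. ∎

*Proof of Theorem 1(i).* The squared Frobenius norm of $\Phi_W^*\Phi_W-\mathrm{Id}$ is at most $\mu^2k^2$. Hence at most $\rho=4\mu^2N^2$ eigenvalues are below $\theta=1/2$.

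If $\rho\le N$, the sum in Theorem 2 is at most $(eN/\rho)^\rho\le E(N,\mu)^4$. Otherwise it is at most $2^N\le2^\rho\le E(N,\mu)^4$. ∎

**Remark 1.** *Theorem 2 involves only the columns that the run uses. However underdetermined $\Phi$ is, a run that uses $k=O(1/\mu)$ distinct columns has $k^{O(1)}$ iterations, for every $y$ and $\lambda$.*

## 3 Instances that are hard for every strategy

We build a counter from a quadratic program with few variables and many constraints. We then place its variables in the approximate kernel of an incoherent dictionary.

### 3.1 A counter in base $m$

A *program* consists of a strictly convex quadratic $q$ on $\mathbb R^r$ and affine constraints $s_1,\dots,s_n\ge0$. A *state* is a triple $(w,Z,\pi)$ such that:

- $s_i(w)=0$ for $i\in Z$, and $s_i(w)>0$ for $i\notin Z$;
- the gradients $\nabla s_i$, $i\in Z$, are linearly independent;
- $\nabla q(w)=\sum_{i\in Z}\pi_i\nabla s_i$, and every multiplier $\pi_i$ is nonzero.

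A *forced sequence* of length $T$ is a sequence of states $(w^t,Z_t,\pi^t)$, $0\le t\le T$, with $Z_T=\emptyset$, such that for each $t<T$:

**(F1)** the smallest entry of $\pi^t$ is negative and attained at a single index $i_t$, and $Z_t\setminus Z_{t+1}=\{i_t\}$;

**(F2)** if $\pi_i^{t+1}<0$, then $i\in Z_t$ and $\pi^t_i>0$.

Negative multipliers will correspond to violators. Condition (F2) says that the next violators cannot be added in advance, which is why larger active sets will not help.

A *clock* for the sequence is an affine function $h$ with $(-1)^th(w^t)>0$ for all $t$.

**Lemma 2.** *Suppose that a program on $\mathbb R^r$ with $n$ constraints has a forced sequence of odd length $T$ with a clock. For each $m\ge2$, some program on $\mathbb R^{r+4}$ with $n+3m-1$ constraints has a forced sequence of odd length $m(T+3)-1$ with a clock.*

*Proof.* The new digit is a point moving along a polygon. Every second edge is represented by two constraints, which the old clock makes violating in turn. The point can leave such an edge only when the old sequence has finished. Reaching the next vertex then resets the old sequence.

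**The polygon.** Let $0<\phi'\le\phi$. Put $\phi_j=\phi$ for odd $j$ and $\phi_j=\phi'$ for even $j$. For $v\in\mathbb R^2$ define the edges

$$\ell_j(v)=v_2-\sum_{i=1}^{j-1}\phi_i\,(v_1-i),\qquad 1\le j\le2m-1 .$$

For $j\le2m-2$, let $P_j$ be the point where $\ell_j=\ell_{j+1}=0$. Its first coordinate is $j$. Let $P_*=(2m,1)$, and let $P_{2m-1}$ be its projection on the line $\ell_{2m-1}=0$.

For small $\phi$, uniformly in $\phi'$, all the $\ell_i$ are positive at $P_*$. At $P_j$, all the $\ell_i$ other than those defining it are positive. The second coordinate of each $P_j$ is nonnegative and $O(\phi)$. Write

$$P_j-P_*=-A_j\nabla\ell_j+B_j\nabla\ell_{j+1},\tag{5}$$

where the last term is absent for $j=2m-1$ and $B_{2m-1}=0$.

For $j\le2m-2$, the inner product of (5) with the direction $(1,\sum_{i<j}\phi_i)$ of edge $j$ gives $\phi_jB_j=2m-j+O(\phi)$. The second coordinate of (5) gives $A_j=B_j+1-(P_j)_2$. So, for small $\phi$,

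$$0<A_j\le3m/\phi_j\quad\text{for all }j,\qquad B_j\ge1/\phi_j\quad\text{for }j\le2m-2.\tag{6}$$

**The new program.** Its variables are $(w,v,\zeta,\chi)\in\mathbb R^r\times\mathbb R^2\times\mathbb R\times\mathbb R$. With positive parameters $\gamma,\alpha,\Lambda$, its objective is

$$q(w)+\tfrac12\zeta^2-\gamma\zeta h(w)+\tfrac12\chi^2+\tfrac12\alpha\Lambda\|v-P_*\|^2 .$$

We keep the old constraints. For even $j$ we add the constraint $\Lambda\ell_j(v)\ge0$, named $j$. For odd $j$ we add two constraints, named $j^+$ and $j^-$:

$$\Lambda\ell_j(v)-\chi-\sum_{i\in Z_0}s_i(w)\pm\zeta\ge0 .$$

The parameters are fixed in the order $\gamma,\phi,\alpha,\phi',1/\Lambda$, each sufficiently small given the previous ones.

Choose $\gamma$ so that $\gamma|h(w^t)|<|\min_i\pi_i^t|$ for $t<T$, and so that $q+\frac12\zeta^2-\gamma\zeta h$ is strictly convex. Let $(\bar w,\bar\zeta)$ minimize this function. Since $w^T$ minimizes $q$ and $T$ is odd, a small $\gamma$ also gives

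$$s_i(\bar w)>0\ \text{ for all }i,\qquad h(\bar w)<0,\qquad\bar\zeta=\gamma h(\bar w)<0 .$$

Each set of tight constraints used below consists of some $Z_t$ and constraints from at most two consecutive edges. Its gradients are independent, as one sees by examining the $v$, $\zeta$ and $w$ components in turn.

Let $\pi^\pm$ be the multipliers of the odd edge involved, taken to be zero for a constraint that is not tight, and let $\Pi=\pi^++\pi^-$. Stationarity in $w,\zeta,\chi$ reads

$$\nabla q(w)-\gamma\zeta\nabla h=\sum_{i\in Z_t}\pi_i\nabla s_i-\Pi\sum_{i\in Z_0}\nabla s_i,\qquad\zeta-\gamma h(w)=\pi^+-\pi^-,\qquad\chi=-\Pi.\tag{7}$$

Stationarity in $v$ expresses $\alpha(v-P_*)$ as the combination of the $\nabla\ell_j$ whose coefficients are the total multipliers of the edges. A tight odd edge gives an equation $\ell_j(v)=\Lambda^{-1}(\cdots)$, together with $\zeta=0$ if both its constraints are tight.

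At $1/\Lambda=0$ this linear system is nonsingular. Indeed, it first determines $v$ and the total multipliers of the edges, through (5). The remaining equations are those of a strictly convex problem with independent equality constraints. It therefore suffices to check the required strict inequalities at $1/\Lambda=0$. The constraints of edges with $\ell_j(v)>0$ then hold strictly for large $\Lambda$.

**The states.** For each odd $j$ we define the following states. Constraint $j+1$ is omitted when $j=2m-1$.

*Running states $R_{j,t}$, $0\le t\le T$.* The tight constraints are $Z_t$, $j^+$, $j^-$ and $j+1$. Then $v=P_j$, $\zeta=0$ and $\Pi=-\alpha A_j$, and constraint $j+1$ has multiplier $\alpha B_j>0$.

By (6), $\Pi\to0$ as $\alpha\to0$, uniformly in $\phi'$. By (7), $w$ and the old multipliers then tend to $w^t$ and $\pi^t$, while $\pi^\pm\to\mp\gamma h(w^t)/2$. Thus $\pi^+$ and $\pi^-$ have opposite signs, which alternate with $t$. For $t<T$ the smallest multiplier is still that of $i_t$. For $t=T$ the only negative one is $\pi^-$.

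*The half-released state $H_j$.* The tight constraints are $j^+$ and $j+1$, with multipliers $-\alpha A_j<0$ and $\alpha B_j>0$. Here $v=P_j$, and $(w,\zeta)\to(\bar w,\bar\zeta)$ as $\alpha\to0$. So the old constraints hold strictly, and constraint $j^-$ has value $-2\zeta>0$.

*The reset state $K_j$, for $j<2m-1$.* The tight constraints are $Z_0$, $j+1$ and $(j+2)^\pm$. Now $v=P_{j+1}$, $\zeta=0$ and $\Pi=\alpha B_{j+1}\ge\alpha/\phi'$. Equations (7) give

$$w=w^0,\qquad\pi_i=\pi_i^0+\Pi\quad(i\in Z_0),\qquad\pi^\pm=\tfrac12\big(\Pi\mp\gamma h(w^0)\big).$$

For small $\phi'$ these multipliers are all positive. The only negative multiplier is $-\alpha A_{j+1}$, that of constraint $j+1$.

*The final state $K_{2m-1}$* is $(\bar w,P_*,\bar\zeta,0)$. It has no tight constraint.

**The sequence.** Concatenate the lists $R_{j,0},\dots,R_{j,T},H_j,K_j$ for $j=1,3,\dots,2m-1$. This gives $m(T+3)$ states, with the following transitions.

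| Transition | Constraint that ceases to be tight | Negative multipliers afterwards |
|---|---|---|
| $R_{j,t}\to R_{j,t+1}$ | $i_t$ | those of $\pi^{t+1}$, and whichever of $j^\pm$ was positive |
| $R_{j,T}\to H_j$ | $j^-$ | $j^+$ |
| $H_j\to K_j$ | $j^+$ | $j+1$, or none if $j=2m-1$ |
| $K_j\to R_{j+2,0}$ | $j+1$ | some of $Z_0$, and one of $(j+2)^\pm$ |

In each row, the constraint in the middle column had the unique smallest multiplier. Those in the last column were tight with positive multipliers. This proves (F1) and (F2).

**The clock.** Put

$$\hat h=h(w)-2\zeta/\gamma+\chi+2h(\bar w)\,v_2 .$$

For small $\phi$ and $\alpha$, its value is close to $h(w^t)$ at $R_{j,t}$, and close to $-h(\bar w)>0$ at $H_j$. At a reset state it equals $h(w^0)-\Pi+O(\phi)$, which is negative for small $\phi'$. At the final state it equals $h(\bar w)<0$. Since $T$ is odd, these signs alternate along the whole sequence. ∎

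**Corollary 1.** *For $d\ge1$ and $m\ge2$, some program on $\mathbb R^{4d+1}$ with at most $3md$ constraints has a forced sequence of length at least $m^d$.*

*Proof.* Start from $q(w)=\frac12(w-1)^2$ and $s_1(w)=w$, with $w^0=0$, $w^1=1$ and the clock $1-2w$. Apply Lemma 2 a total of $d$ times. ∎

### 3.2 From the counter to the Lasso

**Theorem 3.** *Let $d\ge1$ and $m\ge2$. Let $\Psi$ have $N_1$ unit columns, and suppose that its kernel has dimension at least $4d+2$ and contains a vector with positive entries. Let $N\ge N_1+6md$ and $\eta>0$. Then there is an instance of (1), with $\Phi\in\mathbb R^{N\times N}$ invertible and with unit columns, such that:*

- *the entries of $\Phi^*\Phi$ are within $\eta$ of those of $\operatorname{diag}(\mathrm{Id},\Psi^*\Psi)$;*
- *every run of Algorithm 1 has at least $m^d$ iterations.*

*Proof.* **Reduction to nonnegative variables.** Let $\mathcal Q(x)=\frac12x^*Gx-\langle b,x\rangle+\text{const}$, with $G$ positive definite and of unit diagonal. For each index set $\mathcal A$, let $x[\mathcal A]$ minimize $\mathcal Q$ over nonnegative vectors supported in $\mathcal A$. Choose

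$$\lambda>\max_{\mathcal A}\|\nabla\mathcal Q(x[\mathcal A])\|_\infty,\qquad\Phi=G^{1/2},\qquad y=\Phi^{-1}(b+\lambda\mathbf 1).$$

Then $\Phi^*(y-\Phi x)=\lambda\mathbf 1-\nabla\mathcal Q(x)$. Hence $x[\mathcal A]$ is the unique Lasso solution on $\mathcal A$, and the violation of coordinate $l$ at that point is $-\partial_l\mathcal Q$.

For a general diagonal we first rescale the variables, and the violation becomes $-\partial_l\mathcal Q/\sqrt{G_{ll}}$. Extra variables with terms $\frac12(x_l+1)^2$ are never violators. So it suffices to construct $\mathcal Q$ with at most $N$ variables.

**Penalizing the constraints.** Take the program and forced sequence of Corollary 1, with $n\le3md$ constraints and length $T\ge m^d$. Add unconstrained coordinates $w_j$ with terms $\frac12w_j^2$, if necessary, so that its dimension $r$ equals $\dim\ker\Psi-1$. Let $e\in\ker\Psi$ have positive entries. Choose a linear map $C:\mathbb R^{N_1}\to\mathbb R^r$ with $Ce=0$ and $C(\ker\Psi)=\mathbb R^r$.

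Let $\tilde w^t$ minimize $q(w)/\kappa+\frac12\sum_{i\in Z_t}s_i(w)^2$. It solves the linear system

$$\nabla q(w)=\sum_{i\in Z_t}\pi_i\nabla s_i,\qquad s_i(w)=-\pi_i/\kappa\quad(i\in Z_t),$$

which is nonsingular at $1/\kappa=0$. So $\tilde w^t\to w^t$ and $-\kappa s_i(\tilde w^t)\to\pi_i^t$ as $\kappa\to\infty$.

Fix $\kappa$ so large that two properties hold for every $t$. First, $s_i(\tilde w^t)>0$ for $i\notin Z_t$. Second, the numbers $-s_i(\tilde w^t)$, $i\in Z_t$, have the signs of $\pi^t_i$ and, for $t<T$, a unique minimum at $i_t$.

**The objective.** The variables are $x=(\tau,\sigma,u)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{N_1}$. With the abbreviations $w=\tilde w^0+\delta Cu$ and $\tau_{n+1}=\langle\mathbf 1,u\rangle$, set

$$\begin{aligned}\mathcal Q={}&\frac{q(w)}\kappa+\frac12\|\sigma-s(w)\|^2+\frac12\|\Psi u\|^2\\&+\frac12\sum_{j=1}^n(\tau_j-\beta_j-\varepsilon\tau_{j+1})^2+\frac12\Big(R-\nu\langle\mathbf 1,u\rangle+\varepsilon\sum_{i\in Z_0}\sigma_i\Big)^2 .\end{aligned}\tag{8}$$

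Here $\beta_1=\frac12\min_{i\notin Z_0}s_i(\tilde w^0)$ and $\beta_{j+1}=\varepsilon\beta_j/2$. The first line of (8) simulates the program. The second will lead every run from $0$ to the first state.

We fix the positive parameters in the following order: $\varepsilon$ small, then $R$ with $\varepsilon R>\max_i|s_i(\tilde w^0)|$, then $\delta$ small, then $\nu$ small.

The Hessian $G$ of (8) is positive definite. Indeed, a null vector satisfies $Cu=0$, $\sigma=0$ and $\Psi u=0$, so $u$ is a multiple of $e$. The last square then forces $u=0$, and the remaining squares force $\tau=0$. When $\nu=0$, the same argument shows that $\mathcal Q$ is strictly convex on every coordinate subspace that omits some $u_l$.

As $\varepsilon,\delta,\nu\to0$, $G$ tends to $\operatorname{diag}(\mathrm{Id},\Psi^*\Psi)$. So does its normalization to unit diagonal. This gives the first assertion. We now follow an arbitrary run.

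**Phase 1: the variables $\tau$ and $\sigma_i$, $i\notin Z_0$, enter.** Consider points of the following form, which include $x^{(0)}=0$:

- $u=0$, and $\sigma_i=0$ for $i\in Z_0$;
- $\sigma_i\in\{0,s_i(\tilde w^0)\}$ for $i\notin Z_0$;
- for some $j\le n$, we have $\tau_j=\dots=\tau_n=0$, and $\tau_1,\dots,\tau_{j-1}>0$ cancel the first $j-1$ squares of the sum over $j$ in (8).

At such a point,

$$\partial_{\sigma_i}\mathcal Q=\varepsilon R-s_i(\tilde w^0)>0\quad(i\in Z_0),\qquad\partial_{\tau_l}\mathcal Q=\varepsilon\beta_{l-1}-\beta_l>0\quad(l>j),$$

$$\partial_{u_l}\mathcal Q=\varepsilon\beta_n-\nu R+O(\delta)>0 .$$

So the violators are $\tau_j$, with violation at most $\beta_1$, and the missing $\sigma_i$, $i\notin Z_0$, with violations at least $2\beta_1$. Adding any of them gives another point of the same form, until $\tau_n$ enters.

This takes at least $n$ iterations. Each of them adds a missing $\sigma_i$, $i\notin Z_0$, if there is one, because these have the largest violations. The run therefore reaches the point $x^\circ$ at which $u=0$, $\sigma_i=0$ on $Z_0$, $\sigma_i=s_i(\tilde w^0)$ off $Z_0$, and $\tau>0$ cancels all $n$ squares.

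**Phase 2: the variables $u$ enter.** Let $\mathcal B$ consist of all the variables of (8) except the $\sigma_i$, $i\in Z_0$. Suppose that $\operatorname{supp}(x^\circ)\subseteq\mathcal A\subsetneq\mathcal B$, so that $\mathcal A$ omits some $u_l$.

For $\nu=0$, the point $x^\circ$ minimizes $\mathcal Q$ among vectors supported in $\mathcal B$, by the definition of $\tilde w^0$. By strict convexity on $\mathcal A$, it follows that $x[\mathcal A]\to x^\circ$ as $\nu\to0$.

For small $\nu$, the support of $x[\mathcal A]$ thus contains that of $x^\circ$, and $\partial_{\sigma_i}\mathcal Q>0$ there for $i\in Z_0$. The next active set again lies between $\operatorname{supp}(x^\circ)$ and $\mathcal B$.

We show next that the global minimizer is not supported in $\mathcal B$. Since the run is finite and ends at that minimizer, it must at some point use the active set $\mathcal B$.

**Phase 3: the counter runs.** For $0\le t\le T$ define a point $X^t$ as follows. Set $\sigma_i=0$ for $i\in Z_t$, and $\sigma_i=s_i(\tilde w^t)$ otherwise. Choose $u^t\in\ker\Psi$ with $\delta Cu^t=\tilde w^t-\tilde w^0$. Put $u=u^t+c_te$, with $c_t$ chosen to cancel the last square of (8). Let $\tau$ cancel the other squares on the second line.

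As $\nu\to0$ we have $c_t\to+\infty$, so $u$ and $\tau$ are positive for small $\nu$. All partial derivatives of $\mathcal Q$ vanish at $X^t$, except

$$\partial_{\sigma_i}\mathcal Q(X^t)=-s_i(\tilde w^t),\qquad i\in Z_t .$$

Hence $X^0=x[\mathcal B]$, and $X^T$ is the global minimizer. It is not supported in $\mathcal B$, since $Z_0\ne\emptyset$.

The violators at $X^t$ are the $\sigma_i$ with $\pi^t_i<0$. The diagonal entries of $G$ for the variables $\sigma_i$ are $1$ or $1+\varepsilon^2$. So, for small $\varepsilon$ and $t<T$, the unique most violating coordinate is $\sigma_{i_t}$.

Let $\mathcal A$ be any active set that the run can choose at $X^t$. By (F1), $X^{t+1}$ is supported in $\mathcal A$. By (F2), every violator of $X^{t+1}$ was zero and not a violator at $X^t$, so it lies outside $\mathcal A$. Therefore $x[\mathcal A]=X^{t+1}$, and the run visits all of $X^0,\dots,X^T$. ∎

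**Remark 2.** *Let $\Psi$ consist of $r=4d+2$ orthonormal vectors and their negatives, and let $N\ge24d$. Theorem 3 gives a Gram matrix with exactly $r$ eigenvalues below $1/2$, for which every run has at least $\lfloor N/(3r)\rfloor^{(r-2)/4}$ iterations. So the exponent $r$ in Theorem 2 is optimal up to a constant factor.*

### 3.3 Incoherent dictionaries with a large kernel

It remains to choose $\Psi$. By Theorem 3, the coherence of $\Phi$ can be made arbitrarily close to that of $\Psi$.

*Proof of Theorem 1(ii).* Put $D=\lceil2/\omega\rceil$ and $c_0=1/(16D)$. For large $N$, Bertrand's postulate gives a prime $p$ with $c_0\mu N/2\le p\le c_0\mu N$. Then $p>D$, $p^D\ge N$ and $p^2\le N/256$. Let $N_1$ be the largest multiple of $p^2$ not exceeding $N/2$, so that $N_1\ge N/4$.

Choose a set $Y$ of $N_1$ polynomials over $\mathbb F_p$, of degree less than $D$, that is a union of cosets of the space of affine polynomials. For uniform $f\in Y$ and $a\ne a'$, the pair $(f(a),f(a'))$ is uniform on $\mathbb F_p^2$. Consequently the $p$ spaces

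$$U_a=\Big\{f\mapsto g(f(a))\ :\ g:\mathbb F_p\to\mathbb R,\ \textstyle\sum_bg(b)=0\Big\}\subset\mathbb R^Y$$

have dimension $p-1$, and are orthogonal to each other and to the constants. The orthogonal projection $P$ on the sum of these spaces and the constants has rank $p^2-p+1$. Its entries are

$$P_{ff'}=\frac{1-p+p\,|\{a:f(a)=f'(a)\}|}{N_1}.$$

The diagonal entries all equal $\rho_0=(p^2-p+1)/N_1\le1/2$. Distinct polynomials agree at fewer than $D$ points, so the other entries have absolute value at most $Dp/N_1$.

The matrix $\Psi=(\mathrm{Id}-P)/\sqrt{1-\rho_0}$ therefore has unit columns and coherence at most $8Dp/N\le\mu/2$. Its kernel has dimension $p^2-p+1$ and contains $\mathbf 1$.

Apply Theorem 3 with $\eta=\mu/2$, $d=\lfloor p^2/8\rfloor$ and $m=\lfloor N/(12d)\rfloor$. For large $N$ its hypotheses hold, and

$$d\ge\frac{c_0^2\mu^2N^2}{40},\qquad m\ge\Big\lfloor\frac{2}{3c_0^2\mu^2N}\Big\rfloor\ge\frac2{\mu^2N}\ge2 .$$

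Thus $m^d\ge E(N,\mu)^{c}$ with $c=c_0^2/40$. ∎

*Proof of Theorem 1(iii).* Let $b=\lfloor N/(8d+4)\rfloor$. Let $\Psi$ consist of $4d+2$ mutually orthogonal regular simplices, each formed by $b$ unit vectors with sum zero. Its kernel has dimension $4d+2$ and contains $\mathbf 1$. Its coherence is $1/(b-1)$, which is less than $(8d+5)/N$ for large $N$. Apply Theorem 3 with $m=\lfloor N/(12d)\rfloor$ and small $\eta$. ∎

### 3.4 Inexact inner iterations

**Corollary 2.** *For each instance constructed in Theorem 3 there is $J_0$ with the following property. Run AS-ISTA from $0$, with step size $1/\|\Phi\|^2$ and $J^{(t)}\ge J_0$ for all $t$. Let each active set consist of the support, a coordinate of largest violation, and any further violators. Then no iterate $x^{(t)}$ with $t<m^d$ has the support of the minimizer.*

*Proof.* Since $\Phi$ is invertible, ISTA on each of the finitely many active sets $\mathcal A$ is a contraction with fixed point $x[\mathcal A]$. By induction on $t$, a large $J_0$ makes every $x^{(t+1)}$ as close as we wish to $x[\mathcal A^{(t)}]$. The last thresholding step then sets to zero every coordinate $l$ with $\partial_l\mathcal Q(x[\mathcal A^{(t)}])>0$.

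The three phases used only finitely many strict inequalities: the positivity of certain coordinates, the signs of certain derivatives, and the ranking of certain violations. These persist under small errors. So either the run stays in Phase 2 forever, or it passes through the supports of $X^0,\dots,X^{T}$ in order. No iterate before the one corresponding to $X^T$ has the optimal support. ∎

## 4 Conclusion

With exact inner solves, incoherence improves the bound $2^N$ of [4] to $(2/(\mu^2N))^{O(\mu^2N^2)}$, up to a polynomial factor, when $\mu\le N^{-1/2}$. For $\mu\ge N^{\omega-1}$ with $\omega$ fixed, no choice of the added coordinates in Algorithm 1 improves this by more than a constant in the exponent. Three questions remain.

1. When $\mu N$ tends to infinity more slowly than every power of $N$, we have shown that the worst case is superpolynomial, but our exponents do not match.
2. Our instances use widely separated scales, and we have not bounded their bit length. Theorem 2 shows that superpolynomial runs require very small eigenvalues. The bounds concern exact termination and support identification, and do not contradict the speed-ups observed in [4] on M/EEG data.
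3. Corollary 2 assumes many inner iterations. With few of them, a coordinate may remain in the support after an exact solve would have removed it. We do not know whether a schedule $J^{(t)}$ can exploit this to use fewer outer iterations.

## References

[1] S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20, 1998.

[2] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Royal Statist. Soc. B*, 58, 1996.

[3] V. Roth and B. Fischer. The group-lasso for generalized linear models: uniqueness of solutions and efficient algorithms. In *ICML*, 2008.

[4] M. Kowalski, P. Weiss, A. Gramfort, and S. Anthoine. Accelerating ISTA with an active set strategy. In *NIPS Workshop on Optimization for Machine Learning*, 2011.

[5] J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50, 2004.

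[6] D. Donoho and Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inform. Theory*, 54, 2008.

[7] S. Fujishige, T. Kitahara, and L. Végh. An update-and-stabilize framework for the minimum-norm-point problem. In *IPCO*, 2023.

[8] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[9] J. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *STOC*, 2018.

[10] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[11] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34, 1986.

[12] N. Amenta and G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.*, 223, 1999.

[13] O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Log. Methods Comput. Sci.*, 7, 2011.

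[14] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.
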